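# Bundle-type Methods for Steep Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex function over a polyhedron in $\mathbb R^n$, using cuts that are accurate to a tolerance $\delta$. Dimension-free estimates for this problem assume that the cuts are no steeper than the function is on the polyhedron. We ask how many cuts are needed without this assumption.

Let $\epsilon$ be the required accuracy, and let $V$ be the Lipschitz constant on the polyhedron, times the diameter, divided by $\epsilon$. For $30\le V\le\sqrt n$ and $\delta\le\epsilon/8$, deterministic methods need on the order of $V^2+n\delta/\epsilon$ cuts in the worst case, up to a factor $\ln(\epsilon/\delta)$. The upper bound is attained by a bundle method stabilized with a barrier. The lower bound uses polyhedra built from expanders and codes.

We also let a deterministic method choose its tolerances, with a cut costing a power of $1/\delta$. For $1600\log_2 n\le V^2\le n/\log_2^2 n$, we determine the least total work up to a factor $\log^2 n$.

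## 1 Introduction

Let $X\subset\mathbb R^n$ be a bounded convex polyhedron of diameter at most $D$. Let $f:\mathbb R^n\to\mathbb R$ be convex, and Lipschitz continuous *on $X$* with the constant $\Lambda$. Given $x\in X$ and $\delta>0$, an oracle returns an affine function $l$ such that

$$l\le f\ \text{ on }\mathbb R^n,\qquad f(x)-l(x)\le\delta. \tag{1}$$

We call $l$ a *cut*. The oracle may return any such function, and it gives no other information. A method knows $X$, $\Lambda$ and $\epsilon$. It is *correct* if it always stops with a point of $X$ whose value is within $\epsilon$ of the minimum. We write $V=\Lambda D/\epsilon$.

Fábián (2000) adapted the Level Method to this oracle. His method requests a fixed fraction of the current gap as tolerance, and stops after $O(V^2)$ calls in any dimension. His theorem assumes that the cuts also have the Lipschitz constant $\Lambda$, on the grounds that they approximate supporting hyperplanes of $f$.

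This property does not follow from (1). The function $\max\{0,-Kx\}$ vanishes on $X=[0,1]$, yet $-Kx$ is a cut at the interior point $\delta/K$, however large $K$ is. Inexact cuts can carry the steepness that $f$ has outside $X$. A recourse function with large penalties outside the feasible region has this feature.

One might expect that steep cuts can be repaired, at a small cost in accuracy. We show that in general they cannot, and we determine their cost. Throughout, $c$ and $C$ denote positive absolute constants.

Let $N(n,V,\gamma)$ be the least number of calls with which a correct deterministic method can handle any such polyhedron, when every tolerance is at least $\gamma\epsilon$. For $30\le V\le\sqrt n$ and $0<\gamma\le1/8$, we prove

$$c\left(V^2+\frac{\gamma n}{\ln(1/\gamma)}\right)\ \le\ N(n,V,\gamma)\ \le\ C\,\bigl(V^2+\gamma n\bigr). \tag{2}$$

In this range, a fixed $\gamma$ gives the complexity $\Theta(n)$, even for $V=30$. The estimate $O(V^2)$ is recovered when $\gamma=O(V^2/n)$, and it requires $\gamma/\ln(1/\gamma)=O(V^2/n)$.

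Section 2 proves the upper bound. Section 3 proves the lower bound, and then treats methods that choose their tolerances freely.

## 2 Minimization with Steep Cuts

Two kinds of estimates are known. The first kind has the order $V^2$. It was proved for the exact Level Method by Lemaréchal, Nemirovskii, and Nesterov (1995), and for inexact versions by Fábián (2000) and by de Oliveira and Sagastizábal (2014). In the inexact versions, $\Lambda$ must bound the slopes of the cuts. A bound on the slopes is also assumed in the recent work of Gladin (2026).

The second kind comes from volume reduction and needs no such bound. Gladin, Gasnikov, and Dvurechensky (2025) show that Vaidya's method and its relatives tolerate inexact cuts. The resulting estimate is $n$ times a logarithm, however accurate the cuts are. The upper bound in (2) connects the two kinds, and it contains no logarithm.

Our method combines familiar devices. Steps are counted through the growth of a regularized model minimum, as in Teo et al. (2010) and Du and Ruszczyński (2017). Slopes are measured with the help of a barrier, as in Nesterov (2011). The weight of the barrier is reduced as in path following, which Dong et al. (2022) also combine with cutting planes.

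### 2.1 Description of the Barrier Bundle Method

Working in the affine hull of $X$, we may assume that $X$ has interior points. Let $B$ be a $\nu$-self-concordant barrier for $X$. The logarithmic barrier has $\nu$ equal to the number of inequalities that describe $X$. The universal barrier has $\nu\le n$ (Lee and Yue (2021)).

Write $|\cdot|$ for the Euclidean norm, $\|d\|_x=(d^T\nabla^2B(x)d)^{1/2}$, and $\rho(t)=t-\ln(1+t)$. We use three standard facts (Nesterov (2018), Chapter 5). For interior points $x$ and $x+d$:

- **(B1)** $x+u\in X$ whenever $\|u\|_x\le1$;
- **(B2)** $B(x+d)-B(x)-\nabla B(x)^Td\ge\rho(\|d\|_x)$;
- **(B3)** the function $\exp(-B/\nu)$ is concave.

Put $\alpha=-\nabla B(x)^Td/\nu$. The tangent inequality for (B3) reads $e^{-B(x+d)/\nu}\le e^{-B(x)/\nu}(1+\alpha)$. Hence $\alpha>-1$, and the left-hand side of (B2) is also at least $\nu\rho(\alpha)$.

Fix $x^0\in X$ and define the stabilizer

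$$\omega(x)=\frac{|x-x^0|^2}{2D^2}+\frac{B(x)}{\nu}.$$

By the above, and by continuity in $y$,

$$\nabla\omega(x)^T(y-x)\le2\qquad(x\in\operatorname{int}X,\ y\in X). \tag{3}$$

The remainder $W=\omega(x+d)-\omega(x)-\nabla\omega(x)^Td$ satisfies

$$W\ \ge\ \max\left\{\frac{|d|^2}{2D^2},\ \frac{\rho(\|d\|_x)}{\nu},\ \rho(\alpha)\right\}. \tag{4}$$

The method minimizes the cutting-plane model plus $\tau\omega$. It halves the weight $\tau$ whenever the new cut shows that the model was nearly right at the iterate.

#### 2.1.1 The Framework of the Barrier Bundle Method

*Initialization.*

> Let $\tau_1:=\Lambda D$, let $x_1$ minimize $\omega$, and let $i:=1$.

*Update bundle.*

> Choose $0<\delta_i\le\tau_i$, and obtain a cut $l_i$ at $x_i$ with the tolerance $\delta_i$.
>
> If $i=1$, let $f_0$ be the constant function $l_1(x_1)-\Lambda D$.
>
> Let $f_i:=\max\{f_{i-1},l_i\}$.
>
> Let $U_i:=\min_{j\le i}\,(l_j(x_j)+\delta_j)$, $\ L_i:=\min_X f_i$, and $\Delta_i:=U_i-L_i$.
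>
> If $\Delta_i\le\epsilon$, return an iterate that attains $U_i$.

*Tune weight.*

> Call the iteration *critical* if $l_i(x_i)\le f_{i-1}(x_i)+\tau_i$.
>
> Let $\tau_{i+1}:=\tau_i/2$ in that case, and $\tau_{i+1}:=\tau_i$ otherwise.

*Find new iterate.*

> Let $x_{i+1}$ minimize $f_i+\tau_{i+1}\omega$. Increment $i$.
>
> $\to$ *Update bundle.*

#### 2.1.2 Convergence Proofs

We have $f_0\le f_1\le\dots\le f$ on $X$, so the returned point is $\epsilon$-optimal. The first iteration is critical by the choice of $f_0$.

Each iterate $x_i$, including $x_1$, is an interior point that minimizes $f_{i-1}+\tau_i\omega$. Denote this minimum by $\Phi_i$. The optimality condition gives

$$f_{i-1}(y)\ \ge\ f_{i-1}(x_i)-\tau_i\nabla\omega(x_i)^T(y-x_i)\qquad(y\in X). \tag{5}$$

At a critical iteration, we have $U_i\le f_{i-1}(x_i)+2\tau_i$. Also $L_i\ge f_{i-1}(x_i)-2\tau_i$, by (3) and (5). Thus

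$$\Delta_i\le4\tau_i\qquad\text{at every critical iteration.} \tag{6}$$

The next statement describes what a cut does inherit from $f$.

**Proposition 1** *A cut $l$ with the tolerance $\delta$ at an interior point $x$ satisfies*
$$|\nabla l^Td|\le\Lambda|d|+\delta\|d\|_x\qquad\text{for every } d.$$

**Proof.** Let $d\ne0$ and $u=\pm d/\|d\|_x$. Then $x+u\in X$ by (B1). Hence
$$l(x+u)\le f(x+u)\le f(x)+\Lambda|u|\le l(x)+\delta+\Lambda|u|.$$
Subtract $l(x)$ and multiply by $\|d\|_x$. □

**Proposition 2** *Suppose that iteration $i$ is neither critical nor the last one. With $\tau=\tau_i$, we have*

$$\Phi_{i+1}-\Phi_i\ \ge\ \frac{\tau}{128(\Lambda D/\tau)^2+40\,\nu\delta_i/\tau}.$$

**Proof.** Let $d=x_{i+1}-x_i$, and take $\alpha$ and $W$ at $x=x_i$. From $f_i\ge f_{i-1}$ and (5), we obtain

$$\Phi_{i+1}-\Phi_i\ge\tau W. \tag{7}$$

The iteration is not critical, so Proposition 1 gives
$$f_i(x_{i+1})\ge l_i(x_{i+1})\ge f_{i-1}(x_i)+\tau-\Lambda|d|-\delta_i\|d\|_{x_i}.$$
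By convexity and $\tau\le\Lambda D$,
$$\tau\bigl(\omega(x_{i+1})-\omega(x_i)\bigr)\ge\tau\nabla\omega(x_i)^Td\ge-\Lambda|d|-\tau\alpha.$$
Adding these inequalities, we get

$$\Phi_{i+1}-\Phi_i\ \ge\ \tau-2\Lambda|d|-\delta_i\|d\|_{x_i}-\tau\alpha.$$

The denominator in the statement is at least $128$, so we are done if the increase is at least $\tau/4$. Otherwise, one of the three subtracted terms is at least $\tau/4$. Convexity of $\rho$ gives $\rho(t)\ge t/10$ for $t\ge1/4$. Hence (4) yields the following.

- If $|d|\ge\tau/(8\Lambda)$, then $W\ge\tau^2/(128\Lambda^2D^2)$.
- If $\|d\|_{x_i}\ge\tau/(4\delta_i)$, which is at least $1/4$, then $W\ge\tau/(40\nu\delta_i)$.
- If $\alpha\ge1/4$, then $W\ge1/40$.

In each case, (7) proves the claim. □

**Corollary 3** *Consider the iterations that use a given weight $\tau$, and suppose that their tolerances are at most $\delta$. Their number is at most*
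$$1+768(\Lambda D/\tau)^2+240\,\nu\delta/\tau.$$

**Proof.** The weight $\tau_1$ is used once. Any other weight $\tau$ follows a critical iteration $t$ with $\tau_t=2\tau$. Put $\Psi=f_{t-1}(x_t)+\tau\omega(x_t)$.

Since $t$ is critical, $f(x_t)\le f_{t-1}(x_t)+4\tau$. Therefore every iteration $i$ with the weight $\tau$ has
$$\Phi_i\le f(x_t)+\tau\omega(x_t)\le\Psi+4\tau.$$
On the other hand, (5), the convexity of $\omega$, and (3) give
$$f_t(y)+\tau\omega(y)\ \ge\ \Psi-\tau\nabla\omega(x_t)^T(y-x_t)\ \ge\ \Psi-2\tau\qquad(y\in\operatorname{int}X).$$
So $\Phi_{t+1}\ge\Psi-2\tau$. The total increase with this weight is at most $6\tau$, and Proposition 2 applies. □

**Theorem 4** *Let $V\ge1$. No bound is assumed on the slopes of the cuts.*

*(a) With $\delta_i=\gamma\epsilon$ and $0<\gamma\le1/8$, the method stops after at most $C(V^2+\gamma\nu)$ calls.*

*(b) With $\delta_i=\gamma\tau_i$ and $0<\gamma\le1$, it stops after at most $C(V^2+\gamma\nu\ln(2V))$ calls.*

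**Proof.** By (6), a weight is halved only if it exceeds $\epsilon/4$. Thus all the weights exceed $\epsilon/8$, and the tolerances in (a) satisfy $\delta_i\le\tau_i$.

There are at most $1+\log_2(8V)$ distinct weights. Summing over them, we have $\sum(\Lambda D/\tau)^2\le\frac43(8V)^2$ and $\sum1/\tau\le16/\epsilon$. Both claims follow from Corollary 3. □

**Remark 5** *Part (a) with the universal barrier is the upper bound in (2). In part (b), the iterates do not depend on $\epsilon$, so the run can be interrupted at any time. The proofs use $l\le f$ only on $X$, and they hold for any convex body. For a Euclidean ball, $\nu=1$, and part (a) gives $O(V^2)$.*

## 3 Lower Bounds

We use a resisting oracle, in the manner of Nemirovsky and Yudin (1983). Their argument for exact data yields the term $V^2$. That order is attainable in every dimension when the cuts have the Lipschitz constant $\Lambda$. The term with $n$ must therefore come from steep cuts.

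We want a linear function with a small gradient that is majorized, on a polyhedron, by many steep functions. Each of these will reveal only one letter of a hidden word. The linear function must also be nearly zero at all the points that the method visits.

The construction uses standard combinatorial tools: expanders (Pinsker (1973)), greedy codes, and the idea of Alon et al. (1992) of collecting neighboring letters into one symbol. We also use the rounding argument of Beck and Fiala (1981), in a form close to that of Karp et al. (1987). We prove the versions that we need.

### 3.1 Description of the Polyhedron

Let $q\ge2$ and $m\ge1$ be integers, and let $r=\lceil136\ln q\rceil$. We write $[k]=\{1,\dots,k\}$.

**Proposition 6** *The following objects exist.*

*(a) Indices $j_1,\dots,j_8\in[m]$ for each $j\in[m]$, such that the set $\Gamma(S)=\bigcup_{j\in S}\{j,j_1,\dots,j_8\}$ has at least $2|S|$ elements whenever $|S|\le m/4$.*

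*(b) A map $E:[q]^m\to[16q^4]^m$ such that the images of distinct words agree in at most $m/4$ positions.*

*(c) A family of $q^{17}$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $1/2$.*

**Proof.** (a) Choose the indices independently and uniformly. If a set $S$ of size $s\le m/4$ fails, then $\Gamma(S)\subset S\cup S'$ for some $S'$ of size $s$. The probability that this happens for some pair of sets of size $s$ is at most
$$\binom ms^2\left(\frac{2s}m\right)^{8s}\le\left(4e^2\left(\frac{2s}m\right)^6\right)^s\le\left(\frac{e^2}{16}\right)^s.$$
Since $e^2/16<1/2$, the sum over $s\ge1$ is less than $1$.

(b) Select words greedily. Each selected word excludes at most $2^m(16q^4)^{3m/4}$ words. Hence at least $(16q^4)^{m/4}/2^m=q^m$ words are selected.

(c) Select greedily from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, each selected vector excludes at most the fraction $e^{-r/8}\le q^{-17}$ of this set. □

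A *label* is a pair $u=(w,\kappa)\in[q]^m\times[q]^m$. We call $w$ the *word*, and $\kappa_1,\dots,\kappa_m$ the *keys*. The *signature* of $u$ at $j$ is
$$\bigl(E(w)_j,\ \kappa_j,\ \kappa_{j_1},\dots,\kappa_{j_8}\bigr).$$
There are at most $16q^{13}\le q^{17}$ possible signatures. Assign to them distinct vectors from Proposition 6(c). Let $\psi_j(u)$ be the vector assigned to the signature of $u$ at $j$.

Our space has one block of $r+2$ coordinates for each $(j,a)\in[m]\times[q]$. Its dimension is

$$mq(r+2)\le141\,mq\ln q. \tag{8}$$

We write the block $(j,a)$ of a point $x$ as $m^{-1/2}\bigl(y_{ja}(x),\mu_{ja}(x),h_{ja}(x)\bigr)$, where $y_{ja}(x)\in\mathbb R^r$. To the label $u$ we attach the point $\varphi(u)$ given by

$$y_{ja}=\mathbf 1[\kappa_j=a]\,\psi_j(u),\qquad\mu_{ja}=\mathbf 1[\kappa_j=a],\qquad h_{ja}=\mathbf 1[w_j=a].$$

Let $P(q,m)$ be the convex hull of these points. Its squared diameter is at most $4+2+2=8$. For each $j$ and each $x\in P(q,m)$, both $(\mu_{ja}(x))_a$ and $(h_{ja}(x))_a$ are probability vectors.

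For $u=(w,\kappa)$, define the linear functions

$$M_u=\frac1m\sum_{j=1}^m\Bigl(4\,\psi_j(u)^Ty_{j\kappa_j}-3\,\mu_{j\kappa_j}\Bigr),\qquad t_\kappa=\frac1m\sum_{j=1}^m\mu_{j\kappa_j}.$$

The gradient of $M_u$ has the norm $5$, whereas that of $h_{ja}$ has the norm $\sqrt m$.

**Proposition 7** *We have $M_u(\varphi(u))=1$. Moreover, on $P(q,m)$,*

$$-7\,t_\kappa\ \le\ M_u\ \le\ h_{iw_i}\qquad\text{for every } i\in[m]. \tag{9}$$

**Proof.** It suffices to check (9) at a point $\varphi(u')$, where $u'=(w',\kappa')$. Let $A=\{j:\kappa'_j=\kappa_j\}$. Then

$$M_u(\varphi(u'))=\frac1m\sum_{j\in A}\bigl(4\,\psi_j(u)^T\psi_j(u')-3\bigr),\qquad t_\kappa(\varphi(u'))=\frac{|A|}m.$$

A term of the sum equals $1$ if the two signatures at $j$ coincide. Otherwise it lies in $[-7,-1]$. This proves the first claim and the left inequality. It also proves the right inequality when $w'_i=w_i$.

Suppose that $w'_i\ne w_i$, and let $S$ be the set of positions where the signatures coincide. By Proposition 6(b), $|S|\le m/4$. Equal signatures at $j$ imply equal keys at $j,j_1,\dots,j_8$. Hence $S\subset\Gamma(S)\subset A$, and $|A|\ge2|S|$. The sum is therefore at most $|S|-(|A|-|S|)\le0$, and $h_{iw_i}(\varphi(u'))=0$. □

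The right-hand side of (9) does not involve the keys. They can therefore be chosen after all the calls have been answered.

**Proposition 8** *Let $x_1,\dots,x_k\in P(q,m)$, and let the weights $0<\beta_i\le q$ satisfy $\sum_i\beta_i\le mq$. There are keys $\kappa$ such that $t_\kappa(x_i)\le6/\beta_i$ for every $i$.*

**Proof.** Form a nonnegative matrix with rows $i$, columns $(j,a)$, and entries $\beta_i\mu_{ja}(x_i)/(2m)$. For a fixed $j$, the $q$ column sums add up to at most $q/2$. Hence at least $q/2$ of these columns have a sum at most $1$. Discard the other columns.

For each $j$, let $(\xi_{ja})_a$ be the uniform distribution on the remaining columns. Then $\xi_{ja}\le2/q$, so the product of row $i$ with $\xi$ is at most $\beta_i/q\le1$.

We round $\xi$ to a zero-one vector. Call a variable *floating* if it lies in $(0,1)$, and let $F>0$ be the number of such variables. Call a row *active* if its entries in the floating columns add up to more than $2$. Fewer than $F/2$ rows are active. At most $F/2$ of the equations $\sum_a\xi_{ja}=1$ contain a floating variable, because each of those contains at least two.

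Thus the floating variables can be moved in a nonzero direction that preserves these equations and the values of the active rows. Move them until one reaches $0$ or $1$, and repeat.

A row keeps its value while it is active. Afterwards, its value changes by at most $2$ in total. In the end, one key $\kappa_j$ is selected for each $j$, and row $i$ has the value $\beta_it_\kappa(x_i)/2\le3$. □

### 3.2 Handling a Fixed Tolerance

We construct functions with the Lipschitz constant $10\epsilon$ on polyhedra of diameter at most $V/10$. Scaling the space by $10\epsilon/\Lambda$ then gives the prescribed $\Lambda$ and $D$. Unused coordinates of $\mathbb R^n$ are fixed at zero.

**Theorem 9** *Let $V\ge30$ and $0<\gamma\le1$. Put*
$$q=\lceil88/\gamma\rceil,\qquad m=\left\lfloor\frac n{141\,q\ln q}\right\rfloor,$$
*and suppose that $m\ge1$. There is a polyhedron $X\subset\mathbb R^n$ with the following property.*

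*Consider any deterministic method whose tolerances are at least $\gamma\epsilon$. There are an admissible function, linear on $X$, and answers satisfying (1), for which the method either makes at least $m$ calls or returns a point that is not $\epsilon$-optimal.*

**Proof.** Let $X=P(q,m)$. Follow the method until it stops or makes its $m$th call. Let $x_1,\dots,x_k$, with $k\le m$, be the points it produces. The last of them is either the output or the point of the $m$th call.

When $x_i$ is produced, choose $w_i$ with $h_{iw_i}(x_i)\le1/q$. If $x_i$ is a call, answer with $l_i=-2\epsilon h_{iw_i}$.

Afterwards, complete the word $w$ arbitrarily. Choose $\kappa$ by Proposition 8, with every $\beta_i=q$. Put $u=(w,\kappa)$ and

$$f=-2\epsilon\,\min\{M_u,\ h_{1w_1},\dots,h_{mw_m}\}. \tag{10}$$

This function is convex, and it majorizes every answer on the whole space. By (9), it equals $-2\epsilon M_u$ on $X$, where its Lipschitz constant is thus at most $10\epsilon$. Again by (9),

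$$-\frac{2\epsilon}q\ \le\ l_i(x_i)\ \le\ f(x_i)\ \le\ 14\epsilon\,t_\kappa(x_i)\ \le\ \frac{84\epsilon}q.$$

Each answer has an error at most $86\epsilon/q\le\gamma\epsilon$, so (1) holds. Finally, $f(\varphi(u))=-2\epsilon$, while $f(x_k)\ge-2\epsilon/q>-\epsilon$. If $x_k$ is the output, it is not $\epsilon$-optimal. □

**Corollary 10** *The bounds (2) hold for $30\le V\le\sqrt n$ and $0<\gamma\le1/8$.*

**Proof.** Theorem 4(a) gives the upper bound. Theorem 9 gives $N\ge c\gamma n/\ln(1/\gamma)-1$.

For the other term we recall the classical example. Let $k=\lfloor V^2/16\rfloor$, $X=[-1,1]^k$, and $f=2\epsilon\max_j\sigma_jx^{(j)}$ with signs $\sigma_j$. Here $x^{(j)}$ is the $j$th coordinate. The Lipschitz constant times the diameter is $4\epsilon\sqrt k\le V\epsilon$.

At each call, take an unused coordinate of the largest absolute value, and fix its sign so that the piece is nonnegative. Return the largest of the pieces fixed so far, which is an exact cut. If the method stops after fewer than $k$ calls, a remaining sign makes $f$ nonnegative at the output. But $\min_Xf=-2\epsilon$. Hence $N\ge k$, and the two lower bounds combine to give (2). □

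**Remark 11** *The Inexact Level Method of Fábián (2000) uses $\delta_{i+1}=\gamma\Delta_i$, which is at least $\gamma\epsilon$ until it stops. If also $\delta_1\ge\gamma\epsilon$, then Theorem 9 applies to it. His convergence theorem is not contradicted, since it assumes a bound on the slopes. Theorem 9 shows that no change to the method, other than smaller tolerances, can remove that assumption for deterministic methods.*

Randomization does not help when the dimension is large enough.

**Proposition 12** *In Theorem 9, suppose also that $m\ge q\log_2m$. A randomized method that makes at most $m/8-1$ calls, with tolerances at least $\gamma\epsilon$, fails with probability more than $1/2$ for some admissible function and oracle.*

**Proof.** Draw $u$ uniformly, and define $f$ by (10). Consider first a simulated run. At each point $x$ produced by the method, including the output, inspect unused letters $w_i$ in order until $h_{iw_i}(x)\le2/q$. Answer with $-2\epsilon h_{iw_i}$.

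Each inspection succeeds with conditional probability at least $1/2$, and there are at most $m/8$ points. By Markov's inequality, the $m$ letters fail to suffice with probability at most $1/4$.

The simulated points are independent of $\kappa$. For each of them, $m\,t_\kappa(x)$ is a sum of independent variables in $[0,1]$, and has the mean $m/q$. Chernoff's bound gives $\Pr\{t_\kappa(x)>6/q\}\le2^{-6m/q}\le m^{-6}$.

Hence, with probability at least $5/8$, all the answers have errors at most $88\epsilon/q$, and the output has the value at least $-4\epsilon/q>-\epsilon$. Let the actual oracle follow the simulation for as long as it satisfies (1), and return exact cuts afterwards. Averaging over $u$ proves the claim. □

### 3.3 Handling Variable Tolerances

The objective in Theorem 9 is linear on $X$, so one sufficiently accurate call would defeat that example. We now let the method choose each tolerance in view of the earlier answers.

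Devolder, Glineur, and Nesterov (2014), Van Dessel and Glineur (2023), and Paing and Jacot (2026) study how to balance accuracy against the number of calls, for other classes of functions and oracles. For the oracle (1), the next theorem limits the progress that a single call can make.

**Theorem 13** *Suppose that $1600\log_2n\le V^2\le n/\log_2^2n$. There is a polyhedron $X\subset\mathbb R^n$ on which every correct deterministic method has a run with*

$$\sum_{i:\ \delta_i<16\epsilon}\min\left\{\frac1{V^2},\ \frac{\epsilon\log_2^2n}{n\,\delta_i}\right\}\ \ge\ c. \tag{11}$$

**Proof.** *The polyhedron.* Let $G$ and $R$ be the largest powers of two not exceeding $V^2/400$ and $n/(50\log_2^2n)$, respectively. Put $Q=R/G$ and $J=\log_2Q$. The assumptions give $G\ge2$, $Q\ge4$, and $J\le\log_2n$.

Let $X$ be the product of the polyhedra $P(q,R/q)$ for $q=2,4,\dots,Q/2$, and of $G$ standard simplices in $\mathbb R^Q$. By (8), the number of coordinates is at most $49RJ(J-1)+R\le n$. The squared diameter is at most $8J+2G\le V^2/100$.

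On $X$, the objective will be $2\epsilon g$, where $g$ is the maximum of the following *pieces*:

- for each $q$, the function $p_q=-M_{u_q}-43/q$ on the factor $P(q,R/q)$;
- for some of the simplices, the negative of one coordinate of that simplex.

The labels $u_q$ and the coordinates are chosen during the run. We describe the answers as cuts for $g$. They are to be multiplied by $2\epsilon$.

*The answers.* If $\delta_i\ge16\epsilon$, return the constant $-1$, and give the call the weight zero. Otherwise give it the weight
$$q_i=\min\{Q,\ \text{the least power of two that is at least }172\,\epsilon/\delta_i\}.$$

If $q_i=q<Q$, take an unused position $j$ of the word in $u_q$. Choose its letter $w_j$ so that $h_{jw_j}(x_i)\le1/q$, and return $-h_{jw_j}-43/q$.

If $q_i=Q$, find the smallest coordinate of $x_i$ over all unused simplices. Its negative becomes a piece, and that simplex becomes used. Return the simplex piece, among those created so far, that is largest at $x_i$.

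Continue while the total weight of the answered calls is at most $R-Q$. The *final point* is the output, or the first call that would exceed this limit. If neither ever occurs, take any point of $X$ as the final point. Process the final point as a call of weight $Q$. The total weight is then at most $R$, so we never run out of positions or simplices.

*The function.* Complete the words arbitrarily. For each $q$, apply Proposition 8 to all the points of positive weight, with $\beta_i=\min\{q,q_i\}$. This fixes the keys. By (9),

$$p_q(x_i)\le\frac{42}{\min\{q,q_i\}}-\frac{43}q\le\begin{cases}-1/q&\text{if } q\le q_i,\\[2pt] 42/q_i&\text{if } q>q_i.\end{cases} \tag{12}$$

At least one simplex piece exists, so $-1\le g\le7$ on $X$. Together with (9), this shows that every answer is at most $g$ on $X$. Define $f$ on the whole space as $2\epsilon$ times the maximum of all the pieces and all the answers. Only finitely many distinct functions occur. Thus $f$ is convex, equals $2\epsilon g$ on $X$, and has the Lipschitz constant $10\epsilon$ there.

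*The tolerances.* We check the errors for $f$.

- A call of weight zero has an error at most $2\epsilon\cdot8\le\delta_i$.
- Let $q_i<Q$. The simplex pieces are nonpositive, so (12) gives $g(x_i)\le42/q_i$. The answer is at least $-44/q_i$ at $x_i$. The error is at most $172\epsilon/q_i\le\delta_i$.
- Let $q_i=Q$. The newly created piece is at least $-1/Q$ at $x_i$. Simplex pieces created later are no larger there, and neither is any $p_q$, by (12). The answer is exact.

*The count.* Take $\varphi(u_q)$ in each factor $P(q,R/q)$, and the vertex of the selected coordinate in each used simplex. At such a point $g=-1$. At the final point, $g\ge-1/Q\ge-1/4$, so the final point is not $\epsilon$-optimal.

A correct method must stop, and it cannot return such a point. Hence the final point is a call that exceeds the limit, and the actual weights add up to more than $R-Q\ge R/2$. Each positive weight satisfies $q_i\le\min\{Q,344\epsilon/\delta_i\}$. Dividing by $R$, we obtain
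$$\sum_{i:\ \delta_i<16\epsilon}\min\left\{\frac1G,\ \frac{344\,\epsilon}{R\,\delta_i}\right\}\ge\frac12.$$
Since $G\ge V^2/800$ and $R\ge n/(100\log_2^2n)$, this gives (11). □

**Corollary 14** *Let $n$ and $V$ be as in Theorem 13. Suppose that a call with the tolerance $\delta$ costs $(\epsilon/\delta)^p$, where $p>0$, and put $\theta=\min\{p,1\}$. The least worst-case total cost $\mathcal W$ of correct deterministic methods satisfies*

$$c_p\,V^2\left(\frac n{V^2\log_2^2n}\right)^{\theta}\ \le\ \mathcal W\ \le\ C_p\,V^2\left(\frac n{V^2}\right)^{\theta},$$

*where the positive constants depend only on $p$.*

**Proof.** For the upper bound, use Theorem 4(a) with $\nu\le n$. Take $\gamma=V^2/(8n)$ if $p\le1$, and $\gamma=1/8$ otherwise.

For the lower bound, put $b_i=\epsilon/\delta_i$ and $b=n/(V^2\log_2^2n)$. Then (11) says that $\sum\min\{1,b_i/b\}\ge cV^2$, summing over the calls with $b_i>1/16$. Since $\min\{1,t\}\le t^\theta$, we get $\sum b_i^\theta\ge cV^2b^\theta$. For these calls, $b_i^p\ge16^{\theta-p}\,b_i^\theta$. □

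## 4 Summary and Conclusions

A cut satisfying (1) need not inherit the Lipschitz constant that $f$ has on $X$. It inherits the weaker inequality of Proposition 1. For $30\le V\le\sqrt n$ and $\delta\le\epsilon/8$, this adds the term $n\delta/\epsilon$ to the deterministic complexity, up to a factor $\ln(\epsilon/\delta)$.

The extra term changes the best balance between estimating and optimizing. Consider the range of Theorem 13, with the cost $(\epsilon/\delta)^p$ per call. By (11), a deterministic method that keeps its tolerances above a fixed fraction of $\epsilon$ has a worst-case cost of order at least $n/\log^2n$. For $p\ge1$, such tolerances are nearly the best choice. For $p<1$, tolerances of order $\epsilon V^2/n$ reduce the cost to $O(V^{2(1-p)}n^p)$. When accuracy is cheap and the dimension is large, it pays to compute the cuts far more accurately than the solution is wanted.

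The results have some limits. The factor $\ln(1/\gamma)$ between the two sides of (2) remains open. The lower bound for randomized methods is proved only under the condition of Proposition 12. Our hard polyhedra have exponentially many vertices, and we do not claim the same bounds for polyhedra with few facets. Finally, we count only oracle calls. The universal barrier is expensive to evaluate, and with the logarithmic barrier the number of inequalities takes the place of $n$.
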